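\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emp}{\varnothing}

\title{\bfseries The Value of Training Data in Lempel--Ziv Coding
of Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lempel--Ziv coders are often started from a dictionary built on data
that differ from the message. We determine the expected saving in
ideal code length, for a memoryless message of length~$n$ and
entropy~$H$. For LZ78 and any fixed dictionary, the saving converges
as $n\to\infty$ to the LZ78 length of the dictionary minus its
self-information under the message source. For a dictionary trained
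on $\ell=n^{\alpha+o(1)}$ symbols, $0<\alpha\ne1$, of a non-lattice
memoryless source at divergence $D=O(1/\ln n)$, the saving is
\[
\min\{\ell,n\}\bigl(AH\,|1/\ln\ell-1/\ln n|-D+o(1/\ln n)\bigr),
\]
where $A$ is the redundancy per phrase. For greedy LZ77 with an
unbounded window, $0<\alpha<1$, and any stationary ergodic training
source of positive entropy, we find the limiting saving per training
symbol and the best fixed weight of the dictionary in closed form.
Here mismatch can help. At full weight, matched data save $o(\ell)$
nats, while for every non-uniform message source some mismatched data
save a positive multiple of~$\ell$.
\end{abstract}

\section{Introduction}

A common way to train a compressor is to give it a dictionary. The
encoder and decoder agree on some text in advance, and the message is
coded by references to that text and to its own past~\cite{Zstd}. The
text seldom comes from the source of the message. It lengthens the
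phrases, but it also makes the references more expensive, and the
designer needs to know which effect wins.

For coders that count symbols the balance has a simple form.
Reznik~\cite{Reznik} primes the Krichevsky--Trofimov (KT) estimator on
$d+1$ letters with $\ell$ symbols at divergence~$D$, and obtains the
optimal weight $d/(2\ell D+d)$. The effective training length is then
the harmonic combination of $\ell$ and a cap $d/(2D)$. That paper ends
by proposing a weight for shared dictionaries, and leaves their
analysis open.

What is known about Lempel--Ziv codes~\cite{LZ77,LZ78} does not settle
the matter. The redundancy of untrained LZ78 is of order $n/\ln n$,
as shown by Louchard and Szpankowski~\cite{LS} and
Savari~\cite{Savari}. Wyner~\cite{Wyner} analyzed a fixed matched
database. Parsing against a mismatched one yields the
cross-entropy~\cite{ZM}. Closest to our question, Puglisi et
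al.~\cite{Puglisi} studied, heuristically and numerically, how the
rate of LZ77 passes from cross-entropy to entropy after a change of
source. Methods for selecting dictionary contents are studied
in~\cite{GPV,Marteau}. The difficulty is that the value of a short
dictionary is far smaller than the error terms of these redundancy
formulae. Nor is it stable from one message to another: a single
prepended symbol can change the order of magnitude of the LZ78
length~\cite{LP}.

This paper computes the difference directly, for memoryless messages
and ideal code lengths. The first result is an exact limit. Let a
string~$x$ consist of complete LZ78 phrases, let $P$ be the message
source, and let $V_n$ be the expected saving from priming with~$x$.
Then
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}V_n
 =(\text{LZ78 length of }x)-\ln\frac1{P(x)} .
\end{equation}
For the KT code the analogous identity is a consequence of Bayes' rule
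and exchangeability. LZ78 is not exchangeable, and its redundancy is
almost linear, yet it satisfies the identity to within $o(1)$ nats.

The second result lets the dictionary grow as a power of the message
length, above or below it. For non-lattice memoryless training sources
and $D=O(1/\ln n)$, a harmonic law holds for the \emph{logarithms} of
the lengths, and the cap is exponential in~$1/D$.

The third result shows that LZ77 behaves differently. For dictionaries
polynomially shorter than the message, the saving can grow linearly
in~$\ell$ at a fixed positive divergence, so there is no cap. At full
weight, the best stationary training source for a non-uniform $P$ is
proportional to $P^\beta$ with $\beta>1$.

Section~\ref{sec:codes} defines the codes. Sections~\ref{sec:78}
and~\ref{sec:77} analyze LZ78 and LZ77.
Section~\ref{sec:concl} concludes.

\section{The Primed Lempel--Ziv Codes}
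\label{sec:codes}

The alphabet has $m\ge2$ letters. The message $Y^n$ is drawn
independently from a law~$P$ with positive letter probabilities, of
which the largest is~$q$. Its entropy is $H$, and
$\iota(w)=-\ln P(w)$ is the self-information of a word~$w$. Code
lengths are in nats and are not rounded. The training data are
independent of the message. Their \emph{value} $V_n$ is the expected
code length of $Y^n$ without them minus that with them, averaged over
the training data when these are random. A law is \emph{non-lattice}
if the logarithms of its letter probabilities are not all integer
multiples of one number. All but countably many laws are non-lattice.

A \emph{dictionary} is a finite set $U$ of nonempty words that
contains the nonempty prefixes of its members. Its \emph{slots} are
the nonempty words outside~$U$ all of whose shorter nonempty prefixes
lie in~$U$. They form a complete prefix code of $(m-1)|U|+m$ words.
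In both codes the next phrase is the slot with which the remaining
message begins. A phrase thus ends at a stopping time, and by Wald's
identity its mean length is
\begin{equation}\label{eq:mu}
\mu(U)=1+\sum_{w\in U}P(w)
      =\frac1H\sum_{v\ \mathrm{slot}}P(v)\,\iota(v).
\end{equation}

\emph{LZ78.} Each phrase is added to the dictionary. The phrase that
becomes its $k$th word costs $\ln(mk)$, for a pointer and a letter, so
the first $M$ words cost
\[
L(M)=\ln(m^M M!).
\]
An incomplete last phrase is charged in full. The cold coder starts
from the empty dictionary, and the primed coder from a given one.

\emph{LZ77.} After $t$ message symbols, the dictionary consists of the
words occurring inside $Y^t$ or inside the training string~$x$, of
length~$\ell$. A phrase is a longest match followed by one letter. Its
length~$j$ and last letter cost $\lambda(j)=\ln(mj(j+1))$. For the
pointer, each of the positions $0,\dots,t$ of the message has
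weight~$1$, and each position of~$x$ has weight $\xi\in(0,1]$. The
coder points into $x$ only when this gives a strictly longer match.
The pointer therefore costs $\ln(t+1+\xi\ell)$, plus $\ln(1/\xi)$ if
it points into~$x$. The cold coder has $\ell=0$. We charge the last
phrase as if the message continued, which changes the total by
$O(\ln n)$.

Throughout, $B=\lceil\ln^2n\rceil$. An event holds \emph{with
overwhelming probability} (w.o.p.) if it fails with probability
$o(n^{-a})$ for every~$a$. All our random variables are polynomially
bounded, so such failures may be ignored in expectations. The positive
constants $c,C$ are uniform over laws whose letter probabilities are
bounded away from zero.

\section{Analysis of LZ78}
\label{sec:78}

\subsection{Drifting Words}

Let $Z_1,Z_2,\dots$ be independent infinite strings drawn from~$P$.
Take as the $j$th phrase the slot with which $Z_j$ begins. The phrases
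so obtained have the law of the phrases of the message. This is the
usual digital search tree model~\cite{AS,LS}. We feed the \emph{same}
strings to the cold and the primed coder.

\begin{lemma}\label{lem:couple}
Let $U\subseteq U'$ be dictionaries, and add to each the slot with
which a string $Z$ begins. The results are again nested. Their
difference is obtained from $U'\setminus U$ by extending each word
that is a prefix of $Z$ by the next letter of~$Z$.
\end{lemma}

\begin{proof}
Suppose $U$ and $U'$ contain the prefixes of $Z$ up to lengths
$i\le i'$. Along $Z$, the difference consists of the lengths
$i+1,\dots,i'$ before the step and $i+2,\dots,i'+1$ after it. Nothing
else changes.
\end{proof}

Each extra word therefore follows a Markov chain $(W_j)$, whatever the
others do. At each step it is extended, with probability $P(W_j)$, by
a letter drawn from~$P$. We call it a \emph{drifting word} and put
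\[
g_j(w)=\E[\iota(W_j)\mid W_0=w].
\]
The device is that of second-class particles in interacting particle
systems. The description of tree depths by such a birth chain is
known~\cite{AS,DG}, as is the use of renewal theory for
them~\cite{DG,Janson}.

Let $U_j$ be the cold dictionary after $j$ phrases, and
$\mu_j=\mu(U_j)$. By Lemma~\ref{lem:couple}, $U_j$ is the dictionary
built from $Z_2,\dots,Z_j$ together with one word that has drifted for
$j$ steps from the empty word~$\emp$. By induction, $U_j$ consists of
such words of ages $1,\dots,j$. In particular,
\begin{equation}\label{eq:gmu}
H\,\E\mu_{j-1}=g_j(\emp).
\end{equation}

We need one tail bound. Let $\tau$ be a sum of independent geometric
variables whose parameters are the probabilities of distinct prefixes
of~$w$. Then
\begin{equation}\label{eq:wait}
\Pr(\tau>t)\le4e^{-(1-q)P(w)t/2}.
\end{equation}
Indeed, a geometric variable with parameter $p$ is stochastically
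below $(1+X)/p$, with $X$ standard exponential. The reciprocals $1/p$
sum to at most $1/((1-q)P(w))$. Jensen's inequality gives
$\E e^{(1-q)P(w)\tau/2}\le\E e^{(1+X)/2}<4$.

\begin{lemma}\label{lem:drift}
\textup{(a)} For all $w$ and $j\ge1$,
\[
\E\bigl(\iota(W_j)-\max\{\iota(w),\ln j\}\bigr)^2\le C,\qquad
0\le g_{j+1}(w)-g_j(w)\le C/j .
\]
\textup{(b)} For fixed $P$ and $w$, $g_j(w)-g_j(\emp)\to0$.

\noindent\textup{(c)} For each non-lattice $P_0$ there is
$A=A(P_0)\ge\ln\frac m{m-1}$ such that
\[
g_j(w)=\ln(mj)-A+o(1)
\]
whenever $P\to P_0$ and $\ln j-\iota(w)\to\infty$. This remains true
if the appended letters are drawn from a second law that also tends
to~$P_0$.
\end{lemma}

\begin{proof}
For $R>0$, let $\sigma$ be the first time at which
$\iota(W)\ge\ln j-R$. Conditioning on the letters to be appended,
\eqref{eq:wait} gives $\Pr(\sigma>t)\le4\exp(-ce^Rt/j)$. Taking $t=j$
bounds the lower tail of $\iota(W_j)-\ln j$. It also follows that
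\begin{equation}\label{eq:norms}
\|\sigma\|_2\le Cje^{-R},\qquad \|P(W_j)\|_2\le C/j .
\end{equation}
Once $\iota(W)\ge\ln j$, the number of further extensions up to time
$j$ is dominated by a binomial variable with parameters $(j,1/j)$.
This bounds the upper tail. Finally, $g_{j+1}-g_j\le C\,\E P(W_j)$.
This proves~(a).

Since $P(W_i)$ decreases in $i$, optional stopping and
\eqref{eq:norms} give
\[
0\le\E\iota(W_{j+\sigma})-\E\iota(W_j)
 \le C\,\E[\sigma P(W_j)]\le Ce^{-R}.
\]
Consider the continuous-time chain on the real line that jumps from
$y$ at rate $e^{-y}$, by the self-information of a random letter. Let
$\psi(y)$ be its mean position at time~$1$ when started at~$y$. For
$y\ge-R$ the rates are bounded. Hence $\psi$ is continuous in $y$ and
in the laws, and the Poisson approximation applies to the $j$ steps
after~$\sigma$. Thus, for fixed $R$,
\begin{equation}\label{eq:over}
g_j(w)-\ln j=\E\psi(\Omega-R)+O(e^{-R})+o(1),
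\end{equation}
where $\Omega$ is the bounded overshoot above $\ln j-R$ of the random
walk that starts at $\iota(w)$ and adds the self-information of each
appended letter.

If $P$ is fixed and non-lattice, the renewal theorem gives a limit law
for $\Omega$ that does not depend on the start. If $P$ is lattice, all
starts lie in the lattice, and their overshoot laws merge by the
lattice renewal theorem. Letting $R\to\infty$ in \eqref{eq:over}
proves~(b).

For (c), follow the walk from its first visit above $\ln j-R-R'$, with
$R'$ fixed. It crosses $\ln j-R$ within a bounded number of steps.
With probability $1-o(1)$ these steps can be coupled, to within
$o(1)$, with those of a $P_0$-walk. The two overshoots are then close
unless the $P_0$-walk comes within $o(1)$ of the level. By Blackwell's
theorem, the upper limit of the probability of that event vanishes as
$R'\to\infty$. So $\Omega$ has the same limit law as under~$P_0$, and
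by \eqref{eq:over} $g_j(w)-\ln j$ has a limit that depends only
on~$P_0$. The bound on $A$ follows from \eqref{eq:mu} and
\eqref{eq:gmu}, which give $g_j(\emp)\le\ln((m-1)j+1)$.
\end{proof}

By \eqref{eq:gmu}, $A$ is the limiting redundancy per phrase. Up to
the convention for pointer costs, it is the constant evaluated for
binary sources in~\cite{LS}.

Let $S_j$ be the total length of the first $j$ cold phrases, and put
\[
k_n=\lfloor nH/\ln n\rfloor,\qquad g=g_{k_n}(\emp)=\ln k_n+O(1).
\]

\begin{lemma}\label{lem:shape}
Fix $a>1$ and $0<\epsilon<\frac12$, and let
$j_\pm=\lfloor(1\pm\epsilon)k_n\rfloor$.

\noindent\textup{(a)} W.o.p., for all $1\le j\le n^a$, each slot of
$U_j$ has length at most $B$ and probability at most $B/j$.

\noindent\textup{(b)} W.o.p., $S_{j_\pm}=(1\pm\epsilon+o(1))n$.

\noindent\textup{(c)} Except with probability $O(n^{-0.9})$,
$H\mu_j=g+O(\epsilon)$ for all $j\in[j_-,j_+]$.
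\end{lemma}

\begin{proof}
(a) A word of length $i\ge2$ enters $U_j$ only if two of the strings
share $i-1$ initial letters. This has probability at most
$j^2q^{i-1}$. The entry time of any word satisfies \eqref{eq:wait},
and only polynomially many words have probability above $B/j$.

(b) By (a) and \eqref{eq:mu}, $\ln(j/B)\le H\mu_j\le\ln(m(j+1))$.
Apply Azuma's inequality to the martingale $S_j-\sum_{i<j}\mu_i$,
stopped when (a) first fails.

(c) By Lemma~\ref{lem:couple}, omitting one string removes exactly one
word from~$U_j$. That word is a slot of a dictionary distributed
as~$U_{j-1}$. By (a), \eqref{eq:mu} and the Efron--Stein inequality,
$\operatorname{Var}\mu_j=O(B^2/j)$. By \eqref{eq:gmu} and
Lemma~\ref{lem:drift}(a), $H\E\mu_{j_\pm}=g+O(\epsilon)$. Apply
Chebyshev's inequality at $j_\pm$ and use the monotonicity of~$\mu_j$.
\end{proof}

\subsection{A Fixed Dictionary}

\begin{theorem}[Exact value]\label{thm:exact}
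For every $P$ with positive letter probabilities and every dictionary
$U$ of $M$ words, the value of $U$ in LZ78 satisfies
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}V_n=L(M)-\sum_{w\in U}\iota(w).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Reduction.} Let $\Gamma_j$ be the total number of letters that
the $M$ drifting words of $U$ acquire in $j$ steps. By
Lemma~\ref{lem:couple}, the first $j$ primed phrases have total length
$S_j+\Gamma_j$. By Wald's identity,
\begin{equation}\label{eq:Gamma}
H\,\E\Gamma_j=\sum_{w\in U}\bigl(g_j(w)-\iota(w)\bigr).
\end{equation}
W.o.p.\ no drifting word of length $B$ or more is extended within $n$
steps, so $\Gamma_n\le MB$. The two coders use
\[
N=\min\{j:S_j\ge n\},\qquad N'=\min\{j:S_j+\Gamma_j\ge n\}
\]
phrases. Both lie in $[j_-,j_+]$ w.o.p., for each fixed~$\epsilon$,
and
\begin{equation}\label{eq:count}
N-N'=\#\{j:\ n-\Gamma_j\le S_j<n\}.
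\end{equation}
We will show that
\begin{equation}\label{eq:key}
g\,\E(N-N')=H\,\E\Gamma_{k_n}+o(M).
\end{equation}
Here $o(M)$ is $o(1)$; we keep $M$ for later use. Granting
\eqref{eq:key}, $\E(N-N')=O(M)$ by Lemma~\ref{lem:drift}(a). Now
\[
V_n=L(M)+\E[L(N)-L(N')]-\E[L(M+N')-L(N')],
\]
and each phrase in the two brackets costs $\ln(mk_n)+O(\epsilon)$.
Substituting \eqref{eq:Gamma} and \eqref{eq:key}, and letting
$\epsilon\to0$,
\begin{equation}\label{eq:master}
V_n=L(M)-\frac{\ln(mk_n)}{g}
 \sum_{w\in U}\bigl(\iota(w)+g-g_{k_n}(w)\bigr)+o(M).
\end{equation}
Lemma~\ref{lem:drift}(b) then gives \eqref{eq:exact}. To prove
\eqref{eq:key} we show that the phrase boundaries near $n$ are
equidistributed.

\emph{Aperiodicity.} We claim that w.o.p., for every $j\in[j_-,j_+]$,
there are two consecutive lengths at each of which the slots of $U_j$
have total probability at least $n^{-0.02}$.

Let $r=\lceil n^{0.99}\rceil$, and condition on a dictionary $U_{j-r}$
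satisfying Lemma~\ref{lem:shape}(a). It has at most $mn$ slots. So for
some~$i$, its slots of length $i$ and probability at least $1/(2mn)$
have total probability at least $1/(2B)$. W.o.p.\ at least $r/(4B)$ of
the next $r$ strings begin with one of these slots. At any time the
slots already hit have total probability at most
$rB/(j-r)\le n^{-0.009}$, so w.o.p.\ there are at most $2rn^{-0.009}$
repeated hits. Hence at least $r/(8B)$ of the chosen slots are hit
exactly once, and each of them is replaced by its $m$ extensions. This
puts probability at least $r/(16Bmn)$ at length $i+1$, and leaves at
least $1/(2B)-n^{-0.009}$ at length~$i$. The claim follows.

\emph{The last phrases.} Let $\nu=\min\{j:S_j\ge n-n^{1/4}\}$, which
lies in $[j_-,j_+]$ w.o.p. Condition on the past at time~$\nu$. Each
drifting word lies outside $U_\nu$ and so has probability at most
$B/\nu$. Except with probability $O(n^{-0.4})$, the next
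$\lceil n^{1/4}\rceil$ strings therefore begin with distinct slots of
$U_\nu$ and extend no drifting word. On this event $\Gamma$ stays
constant, and $S$ agrees with a random walk whose steps are the
lengths of independent random slots of~$U_\nu$.

Let $u(s)$ be the probability that this walk, started at zero,
visits~$s$. By the claim, each step is, with probability
$2n^{-0.02}$, a fair choice between two consecutive values. The sum of
$\lfloor n^{0.2}\rfloor$ steps is therefore within total variation
$O(n^{-0.09})$ of its shift by one. It is also at most $Bn^{0.2}$.
Hence $|u(s)-u(s-1)|=O(n^{-0.09})$ for $s\ge n^{1/4}/3$. The renewal
identity $\sum_{0\le i<B}u(s-i)\Pr(\text{step}>i)=1$ now gives
\[
u(s)=1/\mu_\nu+O(Bn^{-0.09}),\qquad s\ge n^{1/4}/2 .
\]
The count \eqref{eq:count} and its analogue for the walk are at most
$MB$ w.o.p. Thus $\E(N-N')=\E[\Gamma_\nu/\mu_\nu]+O(n^{-0.08})$.
By monotonicity, \eqref{eq:Gamma} and Lemma~\ref{lem:drift}(a),
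$\E\Gamma_\nu=\E\Gamma_{k_n}+O(\epsilon M)=O(Mg)$.
Lemma~\ref{lem:shape}(c) now gives \eqref{eq:key} with an additional
error $O(\epsilon M)$, and $\epsilon$ is arbitrary.
\end{proof}

Now let $U$ be \emph{trained}: it consists of the first $M$ phrases of
a memoryless source $P_T$ with positive letter probabilities and
entropy~$H_T$. Let $\ell$ be their expected total length and
$D=D(P_T\|P)$. By Wald's identity,
\begin{equation}\label{eq:train}
\E\sum_{w\in U}\iota(w)=\ell(H_T+D).
\end{equation}
If $P_T$ is non-lattice, summing Lemma~\ref{lem:drift}(c) over the
ages $1,\dots,M$ gives, as $M\to\infty$,
\begin{equation}\label{eq:red}
L(M)-\ell H_T=(A+o(1))M,\qquad \ell\sim M\ln M/H_T,\qquad A=A(P_T).
\end{equation}

\begin{corollary}[Exponential cap]\label{cor:cap}
The limiting value of a trained dictionary is exactly the redundancy
of LZ78 on the training data, $L(M)-\ell H_T$, minus $\ell D$. Fix a
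non-lattice $P_T$ and let $D\downarrow0$. Then the optimal training
length and the maximal limiting value are both
$\exp\{(1+o(1))AH_T/D\}$.
\end{corollary}

\begin{proof}
The first statement is \eqref{eq:exact} and \eqref{eq:train}. By
\eqref{eq:red} the value is $M[A+o(1)-(1+o(1))D\ln M/H_T]$, with error
terms that do not depend on~$P$. For small $D$ it is negative when
$\ln M\ge(1+\epsilon)AH_T/D$, and at least $\epsilon AM/2$ when
$\ln M\sim(1-\epsilon)AH_T/D$. It is always at most~$CM$.
\end{proof}

\subsection{A Growing Dictionary}

\begin{theorem}[Logarithmic harmonic law]\label{thm:law}
Fix a non-lattice $P_T$ and $\alpha>0$, $\alpha\ne1$. Train the LZ78
dictionary on $M=n^{\alpha+o(1)}$ phrases of $P_T$, and let $P$ vary
with $n$ so that $D=O(1/\ln n)$. Then, with $A=A(P_T)$,
\begin{equation}\label{eq:law}
V_n=\min\{\ell,n\}\left(
 AH\left|\frac1{\ln\ell}-\frac1{\ln n}\right|-D
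 +o\Bigl(\frac1{\ln n}\Bigr)\right).
\end{equation}
\end{theorem}

\begin{proof}
By Pinsker's inequality $P\to P_T$. Hence
$\iota(w)=-(1+o(1))\ln P_T(w)$ uniformly over words.

\emph{Case $\alpha<1$.} The reduction in the proof of
Theorem~\ref{thm:exact} applies, with an average over~$U$, because
$MB=o(k_n)$. We verify \eqref{eq:key}. All phrases have length $O(B)$
w.o.p., so by optional stopping
\[
\E\sum_{j=N'}^{N-1}\mu_j=\E(S_N-S_{N'})=\E\Gamma_{N'}+O(B).
\]
By Lemma~\ref{lem:shape}(c) and $N-N'\le MB$, the left side is
$(g+O(\epsilon))\E(N-N')/H+o(M)$. As before, the right side is
$\E\Gamma_{k_n}+O(\epsilon M)$. This proves \eqref{eq:key} and hence
\eqref{eq:master}.

The words of $U$ are drifting words for $P_T$ of ages at most~$M$.
Choose one of them, $w$, uniformly, and fix $\alpha'\in(\alpha,1)$. By
Lemma~\ref{lem:drift}(a),
\[
\Pr(\iota(w)>\alpha'\ln n)\to0,\qquad
\E(\iota(w)-\ln k_n)_+\to0 .
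\]
Moreover $|g_{k_n}(w)-g|\le C+(\iota(w)-\ln k_n)_+$ always, and
$g_{k_n}(w)-g\to0$ uniformly when $\iota(w)\le\alpha'\ln n$, by
Lemma~\ref{lem:drift}(c). These differences therefore contribute
$o(M)$ to \eqref{eq:master}. Since
$\ln(mk_n)/g=1+(A+o(1))/\ln n$, equations \eqref{eq:train} and
\eqref{eq:red} give
\[
V_n=(1-\alpha)AM-\ell D+o(M),
\]
which is \eqref{eq:law}.

\emph{Case $\alpha>1$.} We compute the two code lengths separately. By
optional stopping and Lemmas~\ref{lem:drift} and~\ref{lem:shape},
\[
\E L(N)-H\,\E S_N=\E\sum_{k\le N}\bigl(\ln(mk)-H\mu_{k-1}\bigr)
 =(A+o(1))k_n .
\]
Here \eqref{eq:gmu} is used for $k\le j_-$, and the remaining terms
contribute $O(\epsilon k_n)$. So the expected cold length is
$nH(1+(A+o(1))/\ln n)$.

By Lemma~\ref{lem:shape}(a) for $P_T$, w.o.p.\ each slot of $U$ has
$P$-probability at most $M^{-1+o(1)}$. As in
Lemma~\ref{lem:shape}(c), $\mu(U)$ then has variance at most
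$M^{-1+o(1)}$. The message phrases raise it by at most
$nM^{-1+o(1)}=o(1)$. Except with probability $M^{-1+o(1)}$, the mean
phrase length thus stays within $o(1)$ of $\bar\mu=\E\mu(U)$. Phrases
have length $O(B)$ w.o.p., so optional stopping gives
$(\bar\mu+o(1))\E N'=n+O(B)$.

The successive prefixes of a given string enter $U$ after independent
geometric waits whose parameters are their $P_T$-probabilities. So
$\bar\mu$ is the mean length at time $M+1$ of a word that drifts from
$\emp$ at the rates of $P_T$, with letters drawn from~$P$. By Wald's
identity and Lemma~\ref{lem:drift}(c),
\[
\bigl(H+D(P\|P_T)\bigr)\bar\mu=\ln(mM)-A+o(1).
\]
Each phrase costs $\ln(mM)+o(1)$, and $D(P\|P_T)=(1+o(1))D$. The
expected primed length is therefore
$n(H+D+AH/\ln\ell+o(1/\ln n))$. Subtract.
\end{proof}

These results have three consequences for design. The first two are
under the assumptions of Theorem~\ref{thm:law}, with
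$D\ln n/(AH)\to\delta\in(0,\infty)$.

\emph{Best size.} For $\alpha<1/(1+\delta)$ the value is positive and
of order~$M$. For $1/(1+\delta)<\alpha<1$ it is negative. Among
dictionaries polynomially shorter than the message, it thus pays to
raise the exponent up to the threshold
\[
\frac1{\ln\ell^*}=\frac1{\ln n}+\frac{D}{AH}.
\]

\emph{Short messages.} A dictionary polynomially longer than the
message helps if $1-1/\alpha>\delta$ and hurts if $1-1/\alpha<\delta$.
The break-even point obeys the same law with $\ell$ and $n$ exchanged.
For $\delta<1$, small and very large dictionaries both help, and the
sizes between them ($\alpha\ne1$) hurt.

\emph{Best contents.} The limit \eqref{eq:exact} is additive over
words. Among all dictionaries of size $M$ it is maximized by the $M$
most probable words, the internal nodes of a Tunstall tree.

\section{Analysis of LZ77}
\label{sec:77}

An LZ78 dictionary holds finitely many short words, and a long message
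would have found them anyway. An LZ77 training string offers new words
at every length, and this changes the answer.

Let $x$ consist of $\ell$ symbols of a stationary ergodic source with
entropy rate $H_T>0$ and one-letter marginal~$P_T$. Put
\[
K=\sum_aP_T(a)\,\iota(a),\qquad b=1-\sum_aP_T(a)P(a).
\]
Then $D=K-H_T\ge0$ is the divergence rate from the message source.

\begin{theorem}[Value of a weighted dictionary]\label{thm:77}
Fix both sources, $0<\alpha<1$ and $\xi\in(0,1]$, and let
$\ell=n^{\alpha+o(1)}$. For the LZ77 code of Section~\ref{sec:codes},
$V_n/\ell$ converges to
\begin{equation}\label{eq:77}
v(\xi)=H\left[\frac{\Lambda}{K}\,(H+b\ln\xi)-\xi\ln\frac1\alpha\right],
\qquad
\Lambda=\max\Bigl\{0,\ \ln\frac{H_T}{\alpha K}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{From phrases to symbols.} Let $F_t$ and $F$ be the sets of
nonempty words occurring in $Y^t$ and in~$x$. Let $\mu_t$ and
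$\gamma_t$ be the conditional mean length and cost of a cold phrase
that starts after~$Y^t$. Let $\mu'_t,\gamma'_t$ be the same for the
primed coder. These are functions of $(x,Y^t)$, defined whether or not
a phrase starts there. The probability that the primed phrase points
into $x$ is
\begin{equation}\label{eq:pi}
\pi_t=\sum_{w\in F}P(w)\bigl(
 \mathbf 1\{w^-\in F_t\cup\{\emp\}\}-\mathbf 1\{w\in F_t\}\bigr),
\end{equation}
where $w^-$ is $w$ without its last letter.

There are at most $2n$ dictionary words of each length. Hence
$\mu'_t=O(\ln n)$, and w.o.p.\ no phrase is longer than~$B$. The mean
phrase lengths and the mean values of $\lambda$ increase with~$t$. By
\eqref{eq:pi}, $\pi_t$ is a difference of two increasing sequences of
size $O(\ln n)$. So $r_t=\gamma_t/\mu_t$ and $r'_t=\gamma'_t/\mu'_t$
have maximum and total variation $O(\ln n)$.

A phrase that starts at $t$ has the same conditional mean cost as a
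charge of $r_t$ for each of its symbols. Charging each symbol at its
own time instead changes the total by at most $B$ times the total
variation. The last phrase adds $O(B\ln n)$. The same holds for the
primed coder, so
\begin{equation}\label{eq:sym}
V_n=\sum_{t<n}\E(r_t-r'_t)+O(\ln^3n),\qquad
r_t-r'_t=\frac{r_t(\mu'_t-\mu_t)-(\gamma'_t-\gamma_t)}{\mu'_t}.
\end{equation}

\emph{Linearization.} The times $t<t_0=\ell/B$ contribute $o(\ell)$.
For $t\ge t_0$, w.o.p.\ every word of probability at least $B^2/t$
occurs in~$Y^t$. To see this, note that such a word has length
$O(\ln n)$, and cut $Y^t$ into blocks of that length. By \eqref{eq:mu}
it follows that $H\mu_t\ge\ln(t/B^2)$. In the other direction, for
small $\epsilon>0$,
\[
\mu'_t\le\sum_{k\ge0}\min\bigl\{1,\ (\ell+t)e^{-k(H-\epsilon)}
  +\Pr\bigl(\iota(Y^k)<k(H-\epsilon)\bigr)\bigr\}
 \le\frac{\ln(\ell+t)}{H-\epsilon}+O_\epsilon(1).
\]
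So $\mu_t$ and $\mu'_t$ are both $(1+o(1))\ln t/H$, uniformly. By the
concavity of $\lambda$, its mean is $O(\ln\ln n)$, and $r_t=H+o(1)$.
Words outside $F_t$ have length at least $c\ln n$, and
$\lambda(j+1)-\lambda(j)\le2/j$. Priming therefore raises the mean of
$\lambda$ by $O((\mu'_t-\mu_t)/\ln n)$. Substituting in
\eqref{eq:sym},
\begin{equation}\label{eq:three}
V_n=(H^2+o(1))\Sigma_1+(H\ln\xi+o(1))\Sigma_2-(H+o(1))\Sigma_3+o(\ell),
\end{equation}
where, with sums over $t_0\le t<n$,
\[
\Sigma_1=\sum_t\frac{\E(\mu'_t-\mu_t)}{\ln t},\quad
\Sigma_2=\sum_t\frac{\E\pi_t}{\ln t},\quad
\Sigma_3=\sum_t\frac{\ln(1+\xi\ell/(t+1))}{\ln t}.
\]
Comparison with $\int_\ell^n dt/(t\ln t)$ gives
$\Sigma_3=\xi\ell\ln(1/\alpha)+o(\ell)$.

\emph{One word.} Let $\tau_w$ be the time at which $w$ is first
completed in the message, with $\tau_\emp=0$, and put
\[
h(w)=P(w)\sum_{t_0\le t<n}\frac{\Pr(\tau_w>t)}{\ln t}.
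\]
By \eqref{eq:mu} and \eqref{eq:pi}, with $a_w$ the last letter of $w$,
\[
\Sigma_1=\E\sum_{w\in F}h(w),\qquad
\Sigma_2=\E\sum_{w\in F}\bigl(h(w)-P(a_w)h(w^-)\bigr).
\]
Each term of the second sum lies between $0$ and $h(w)$.

The mean of $\tau_w$ is the sum of $1/P(z)$ over the nonempty words
$z$ that are both a prefix and a suffix of~$w$~\cite{Li}. So if $w$
has least period~$p$,
\[
1\le P(w)\,\E\tau_w\le1+q^p/(1-q).
\]
Markov's inequality, applied on disjoint blocks, then gives
$\Pr(\tau_w>t)\le Ce^{-ctP(w)}$. Hence the times outside
$[1/(BP(w)),\,B/P(w)]$ contribute $o(1)$ to $P(w)\E\tau_w$ when
$P(w)\to0$. We obtain three estimates:
\begin{align}
h(w)&\le C/\ln n,\qquad h(w)\le nP(w),\label{eq:hbound}\\
h(w)&=\frac{1+O(q^p)+o(1)}{\iota(w)}
 \quad\text{if}\quad
 \alpha+\epsilon\le\frac{\iota(w)}{\ln n}\le1-\epsilon .
 \label{eq:hmain}
\end{align}

\emph{All words.} The set $F$ has at most $\ell$ words of each length.
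By \eqref{eq:hbound}, each length contributes $O(\ell/\ln n)$ to
$\Sigma_1$, and the lengths above $C\ln n$ contribute $o(\ell)$ in
total if $C$ is large. By bounded convergence, it suffices to find for
almost every $\kappa>0$ the limit of
\[
f_n(\kappa)=\frac{\ln n}{\ell}\,\E\sum_{w\in F,\ |w|=k}h(w),
\qquad k=\lceil\kappa\ln n\rceil,
\]
and to integrate it over~$\kappa$.

Suppose $\kappa H_T<\alpha$. By the Shannon--McMillan theorem, all but
an expected $o(\ell)$ positions of $x$ carry $k$-words from a set of
size $o(\ell)$. So $f_n(\kappa)\to0$.

Suppose $\kappa H_T>\alpha$. Let $R_k\ge1$ be the least shift at which
the initial $k$-word of the training process recurs. The
Ornstein--Weiss theorem states that $k^{-1}\ln R_k\to H_T$ almost
surely~\cite{OW}, \cite[Section~II.5]{Shields}. Thus
$\Pr(R_k\le\ell)\to0$. The sum over distinct words may therefore be
replaced by the sum over positions, at a cost of $o(1)$ in~$f_n$. For
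the word $w$ at a given position, $\iota(w)/k\to K$ in probability, by
the ergodic theorem. Its least period $p$ tends to infinity in
probability, since period $p$ forces $R_{k-p}\le p$. Also
$\kappa K\ge\kappa H_T>\alpha$. By \eqref{eq:hbound} and
\eqref{eq:hmain}, $f_n(\kappa)$ tends to $1/(\kappa K)$ if
$\kappa K<1$, and to $0$ if $\kappa K>1$.

Integrating over $\alpha/H_T<\kappa<1/K$ gives
$\Sigma_1/\ell\to\Lambda/K$. The same estimates apply to $w^-$, so in
$\Sigma_2$ each term acquires the factor $1-P(a_w)+o(1)$, whose mean
tends to~$b$. Hence $\Sigma_2/\ell\to b\Lambda/K$. Substitute in
\eqref{eq:three}.
\end{proof}

\begin{corollary}[Optimal weight]\label{cor:weight}
If $\alpha<H_T/(H_T+D)$, the limit \eqref{eq:77} is maximized at
\begin{equation}\label{eq:xi}
\xi^*=\frac{b\,\Lambda}{K\ln(1/\alpha)}\in(0,1).
\end{equation}
Otherwise it is negative for every $\xi\in(0,1]$.
\end{corollary}

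\begin{proof}
The condition says that $\Lambda>0$. Then $v$ is strictly concave,
with zero derivative at \eqref{eq:xi}. We have
$\Lambda\le\ln(1/\alpha)$, and $0<b<K$ because $1-p<-\ln p$ on
$(0,1)$. If $\Lambda=0$, then $v(\xi)=-H\xi\ln(1/\alpha)$.
\end{proof}

\begin{corollary}[Mismatched data beat matched data]\label{cor:cool}
Let $P$ be non-uniform and $0<\alpha<1$. Matched training gives
$v(1)=0$. The maximum of $v(1)$ over stationary ergodic training
sources of positive entropy is strictly positive. It is attained by a
memoryless source $P_T\propto P^\beta$, with $1<\beta<\infty$ and
$\beta K=(1+\Lambda)H_T$.
\end{corollary}

\begin{proof}
In the matched case $K=H_T=H$, and $v(1)=0$. In general we must
maximize $\Lambda/K$. If $K\ge H$, then
$\Lambda/K\le\ln(1/\alpha)/H$, so $v(1)\le0$. For a given $K<H$, the
entropy rate is largest for the memoryless source $P_T\propto P^\beta$
with that value of $K$, where $1<\beta\le\infty$. Along this family
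$dH_T/dK=\beta$. Where $\Lambda>0$ it follows that
\[
\frac{d}{dK}\,\frac{\Lambda}{K}
 =\frac{\beta K/H_T-1-\Lambda}{K^2}.
\]
At $\beta=1$ this is negative, so a slightly smaller $K$ gives
$v(1)>0$. At the endpoint $\beta=\infty$, either $\Lambda=0$ or the
derivative is $+\infty$. The maximum is therefore interior, and the
derivative vanishes there.
\end{proof}

Table~\ref{tab} evaluates the formulae for a binary source. Three
points deserve comment.

\begin{table}[t]
\centering
\caption{The limits \eqref{eq:77} and \eqref{eq:xi} for $P=(0.9,0.1)$,
$\alpha=\frac12$ and memoryless training. Divergences and values are
in nats per training symbol.}
\label{tab}
\begin{tabular}{crrrr}
\toprule
$P_T$ & $D$ & $v(1)$ & $\xi^*$ & $v(\xi^*)$\\
\midrule
$(0.95,\,0.05)$ & $0.017$ & $0.075$  & $0.575$ & $0.099$\\
$(0.90,\,0.10)$ & $0$     & $0$      & $0.554$ & $0.027$\\
$(0.85,\,0.15)$ & $0.012$ & $-0.064$ & $0.485$ & $-0.027$\\
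\bottomrule
\end{tabular}
\end{table}

\emph{Direction of the mismatch.} For memoryless $P_T$ near $P$,
\eqref{eq:77} gives $v(1)=(H-K)\ln(1/\alpha)+O(D)$. The first term is
linear in $P_T-P$, while $D$ is quadratic. Divergence alone therefore
does not rank training data. In the table, the source with the largest
divergence is the best one.

\emph{No cap.} Whenever $v(\xi^*)>0$, the saving is proportional
to~$\ell$, and the optimal weight does not shrink with~$\ell$. If
$K<H$, then $v(1)\to\infty$ as $\alpha\to0$. For small $\alpha$ the
dictionary saves more than the $\ell\ln m$ nats needed to send it
uncompressed.

\emph{Origin of the gain.} A training word is useful until the message
first contains it. It earns about $H^2/\iota(w)$ nats, and text made
of likely letters supplies more words in each range of
self-information. Ties go to the message, which is why $\xi^*<1$ even
for matched data. These savings are a lower-order part of the
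redundancy of LZ77 and do not change its rate. The parse does not
depend on~$\xi$, so a dictionary with $v(\xi^*)<0$ should be removed
altogether.

\section{Conclusions}
\label{sec:concl}

For memoryless messages, the two Lempel--Ziv codes price training data
in different ways. On a long message, LZ78 recovers exactly its own
redundancy on the training data and pays $\ell D$ for the mismatch.
Because it learns slowly, its cap at small $D$ is exponential
in~$1/D$, and its harmonic law \eqref{eq:law} concerns logarithms of
lengths. For LZ77 with a polynomially shorter dictionary, the weight
proposed in~\cite{Reznik} has the closed-form optimum \eqref{eq:xi}.
There is no cap, and at full weight it is best to exaggerate the bias
of the source.

The results are asymptotic, and we have not tested them on files. They
do not cover message sources with memory, the boundary case
$\alpha=1$, weighted pointers in LZ78, or LZ77 with a dictionary longer
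than the message. Practical LZ77 coders also bound their windows and
entropy-code their offsets. Whether they share the preference of
Corollary~\ref{cor:cool} is open.

\end{document}
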